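\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\DD}{\mathbb D}
\newcommand{\scl}{\operatorname{scl}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Nash Equilibria and Stable Commutator Length]{Nash Equilibria via Non-Abelian Selection and Stable Commutator Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove existence of Nash equilibria in two-player games where a continuous finite-valued response need have no homological selection. If the player's strategy space is a $2$-disk, its boundary defines an element $\Delta$ of the fundamental group of the complement of the graph of the response. If $\Delta$ has infinite order, there is an equilibrium against every opponent whose response has $d$ sheets and fewer than $(1+2\scl\Delta)d$ branch points. Every element of infinite order in a finitely presented group arises from a piecewise linear map $\DD^3\to Sub_3(\DD^2)$ for which this constant is optimal. For one such map it equals $\log_2 3$. In contrast, for generic piecewise linear responses with both strategy spaces of dimension at least three, equilibrium against all single-valued opponents forces a homological selection with some coefficients.
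\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

We study the following question about multifunctions. Let $X,Y$ be disks, and let $Sub_k(Y)$ be the space of non-empty subsets of $Y$ with at most $k$ points, with the Hausdorff metric.

\smallskip
\emph{If a continuous $f:X\to Sub_k(Y)$ has no homological selection, is there a continuous $g:Y\to X$ whose graph misses that of $f$? If not, how far from single-valued must $g$ be?}
\smallskip

The question comes from Basu, Basu and Mj \cite{BBM}, who use homological selections to produce Nash equilibria. Their counterexample has two stages. They build a map $\DD^2\to Sub_3(\DD^2)$ with no homological selection, and then find by hand a single-valued opponent with whom it has no equilibrium. We are asking whether the second stage is automatic.

It is automatic if $X,Y$ have dimension at least three, $f$ is piecewise linear and generic, and selections with all coefficient groups are excluded (Theorem \ref{high}). If $\dim Y=2$, so that the player has three pure strategies, it is not. We let $\beta(f)$ be the infimal number of branch points per sheet that an opponent needs in order to avoid equilibrium. To $f$ we attach a group $G_f$ and an element $\Delta\in G_f$. For an element $w$ of a group $G$, put
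\[
\beta(G,w)=\begin{cases}1-1/q & \text{if $w$ has finite order $q$},\\ 1+2\scl(w)&\text{if $w$ has infinite order},\end{cases}
\]
where $\scl$ is stable commutator length. Our main results, for $\dim Y=2$, are these.
\begin{enumerate}
\item $\beta(f)\ge\beta(G_f,\Delta)$ for every continuous $f$ (Theorem \ref{exist}). Equality holds once the opponent is also allowed to translate the values of $f$ (Proposition \ref{translate}).
\item Every pair $(G,w)$ with $G$ finitely presented is $(G_f,\Delta)$ for a piecewise linear $f:\DD^2\to Sub_3(\DD^2)$ (Theorem \ref{universal}).
\item Every such pair also comes from a piecewise linear $F:\DD^3\to Sub_3(\DD^2)$ with $\beta(F)=\beta(G,w)$ exactly (Theorem \ref{sharp}).
\end{enumerate}
For piecewise linear $f$, the homological selections of \cite{BBM} correspond precisely to the case $\scl(\Delta)=\infty$.

\subsection{Preliminaries}
The existence theorems known to us for responses of this kind rest on abelian data. This is so for Darbo's weighted maps \cite{Dar}, for homological selections, and for the spanning property discussed in \cite{BBM}. Gon\c{c}alves, Skiba and Staecker \cite{GSS} have recently compared the main classes of at-most-$k$-valued maps. That Brouwer's theorem fails for continuous maps with at most three values goes back to O'Neill \cite{ON}. Braid groups have been used for maps with \emph{exactly} $k$ values \cite{GG}, but over a disk such maps have continuous selections. As far as we know, stable commutator length has not previously entered the existence theory of equilibria.

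We borrow three devices. The group $G_f$ is computed by the method of Zariski and van Kampen. Presentations are made planar by a version of the standard crossover for Boolean circuits \cite{McC}. The proof of Theorem \ref{sharp} puts all saddles in one level, as in the hyperbolic splittings of knotted surfaces \cite{Lom}.

\subsection{Nash Equilibria and Branched Opponents}
Let $X\subset\R^m$ and $Y\subset\R^n$ be convex polytopes of dimensions $m$ and $n\ge2$. They may be replaced by simplices of mixed strategies via piecewise linear homeomorphisms. The \emph{player} chooses $y\in Y$ and the \emph{opponent} chooses $x\in X$.

Throughout, the player's response $f:X\to Sub_k(Y)$ is continuous and has its values in the interior of $Y$; the latter can be arranged by enlarging $Y$. Any such $f$ is the best response for the continuous cost $\operatorname{dist}(y,f(x))$. We call $f$ \emph{piecewise linear} (PL) if its graph is a polyhedron. If the opponent's best response is the multifunction $g$, a Nash equilibrium is a pair $(x,y)$ with $y\in f(x)$ and $x\in g(y)$.

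\begin{defn}
Let $Y\subset\C$. A \emph{branched response} is a multifunction $g=h\circ p^{-1}$, where $p:S\to Y$ is a branched covering by a compact surface, unbranched over $\partial Y$, and $h:S\to X$ is continuous. Let $d\ge1$ be the degree of $p$, and let $b=d-\chi(S)$ be its number of branch points, counted with multiplicity. The \emph{threshold} $\beta(f)\in[0,\infty]$ is the infimum of $b/d$ over all branched responses having no equilibrium with $f$.
\end{defn}

Branched responses lift to the symmetric product $Sym_d(X)$, so they are configurable in the sense of \cite{BBM}. A single-valued response has $(d,b)=(1,0)$, and $\pm\sqrt y$ has $(d,b)=(2,1)$.

\subsection{Stable Commutator Length}
Let $\operatorname{cl}(w)\le\infty$ be the least number of commutators with product $w$, and let $\scl(w)=\liminf_{d\to\infty}\operatorname{cl}(w^d)/d$. This is infinite exactly when $w$ has infinite order in $H_1(G)$. We use two standard facts.

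\smallskip
\noindent\textbf{(S1)} \cite[Proposition 2.10]{Cal}. Let $S$ be a compact connected oriented surface with non-empty boundary, other than a disk. Suppose a homomorphism $\pi_1S\to G$ takes the boundary circles to conjugates of $w^{d_j}$, with all $d_j>0$. Then $2\scl(w)\sum d_j\le-\chi(S)$.

\smallskip
\noindent\textbf{(S2)} Bavard duality \cite{Bav}. The number $2\scl(w)$ is the supremum of $\phi(w)$ over all homogeneous quasimorphisms $\phi:G\to\R$ of defect at most $1$. Such a $\phi$ is a class function, and $|\phi|\le1$ on commutators.

\subsection{Motivational Example: Weights that Multiply}
Consider the loop $\theta\mapsto\{0,\theta,1\}$, $0\le\theta\le1$, of \cite[Section 4]{BBM}. Give its strands weights $w_1,w_2,w_3$, and require weights to add when strands collide. Computing the weight of the point $0$ from both ends of the loop gives $w_1+w_2=w_1$, so $w_2=0$.

When the strands move in a plane, each has a meridian $\mu_j$, and meridians \emph{multiply} at a collision. Over a disk of parameters the same loop gives $\mu_1\mu_2=\mu_1$. Ordinary weights see only the abelianization of such relations. They therefore miss any response whose total meridian is a non-trivial commutator.

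\section{Non-Abelian Selection}

Write $\Gamma=gr(f)\subset X\times Y$, let $\partial\Gamma$ be its part over $\partial X$, and let
\[
U_f=(X\times Y)\setminus\Gamma .
\]
This space is connected and contains $X\times\partial Y$. Let $\Delta$ be the sphere $\{x_0\}\times\partial Y$, for any $x_0\in X$. Since $U_f$ is a deformation retract of $(X\times\R^n)\setminus\Gamma$, we may use either space. For a continuous single-valued $\eta:X\to\R^n$, the shear $(x,y)\mapsto(x,y+\eta(x))$ identifies the complements for $f$ and $f+\eta$, and preserves $\Delta$ up to homotopy.

For an abelian group $A$, an \emph{$A$-selection} is a class in $H_m(\Gamma,\partial\Gamma;A)$ with non-zero image in $H_m(X,\partial X;A)=A$. The homological selections of \cite{BBM} are the case $A=\Z$.

\begin{lemma}\label{dual}
A PL map $f$ has an $A$-selection if and only if some homomorphism $H_{n-1}(U_f;\Z)\to A$ is non-zero on $[\Delta]$. In particular, it has an $A$-selection for some $A$ if and only if $[\Delta]\ne0$. It has a $\Z$-selection if and only if $[\Delta]$ has infinite order.
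\end{lemma}

\begin{proof}
The polyhedron $\Gamma$ has dimension $m$, so
\[
H_m(\Gamma,\partial\Gamma;A)=\operatorname{Hom}(H^m(\Gamma,\partial\Gamma;\Z),A).
\]
The image of a class in $A$ is its value on the pullback $u$ of the generator of $H^m(X,\partial X)$. Duality in the ball $X\times Y$ gives isomorphisms of finitely generated groups
\[
H^m(\Gamma,\partial\Gamma)\cong H_n(X\times Y,U_f)\cong H_{n-1}(U_f).
\]
They are natural for the inclusion $\Gamma\subset X\times Y'$, where $Y'$ is a slightly shrunken copy of $Y$. Hence they take $u$ to $\pm[\Delta]$.
\end{proof}

From now until Section \ref{sechigh} we take $Y\subset\C$. Put $G_f=\pi_1(U_f)$, based at the contractible set $X\times\{y_0\}$ with $y_0\in\partial Y$. Then $\Delta$, oriented counterclockwise, is an element of $G_f$.

\begin{defn}
For any group $G$, a \emph{$G$-selection} of $f$ is a homomorphism $G_f\to G$ that does not kill $\Delta$.
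\end{defn}

By Lemma \ref{dual}, for $G$ abelian and $f$ PL such a homomorphism exists exactly when a selection in the earlier sense does. Homomorphisms do not increase $\beta$. So a $G$-selection taking $\Delta$ to $w$ gives $\beta(G_f,\Delta)\ge\beta(G,w)$.

\section{Existence of Nash Equilibria}

\begin{theorem}\label{exist}
Let $Y\subset\C$ and let $f:X\to Sub_k(Y)$ be continuous. Every branched response with $b<\beta(G_f,\Delta)\,d$ has an equilibrium with $f$. If $\Delta\neq1$, then so does every opponent whose cost is continuous and convex in his own strategy.
\end{theorem}

\begin{proof}
Suppose $h\circ p^{-1}$ has no equilibrium with $f$. Then $(h,p)$ maps $S$ into $U_f$. The ratio $b/d$ is a weighted average of the ratios of the components of $S$, so we may assume $S$ connected. Orient $S$ by $p$. A boundary circle covers $\partial Y$ with some degree $d_j>0$, and it is mapped into $X\times\partial Y$. It therefore represents a conjugate of $\Delta^{d_j}$. Also $\sum d_j=d$.

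If $S$ is a disk, then $\Delta$ has finite order $q$ dividing $d$, and $b/d=1-1/d\ge1-1/q$. Otherwise $b/d=1-\chi(S)/d\ge1+2\scl(\Delta)$ by (S1). In both cases $b/d\ge\beta(G_f,\Delta)$.

If $\Delta\ne1$, then $\beta(G_f,\Delta)\ge\frac12$, so every continuous single-valued response has an equilibrium with $f$. Adding $\epsilon|x|^2$ to a convex cost produces such a response. Any limit of the resulting equilibria as $\epsilon\to0$ is an equilibrium of the original game.
\end{proof}

Below the threshold the number of equilibria grows linearly with the degree, as in B\'ezout's theorem, even if the intersection number is zero. Let $f$ be PL and triangulate $\Gamma$. We count equilibria as points $\zeta\in S$ with $(h(\zeta),p(\zeta))\in\Gamma$. Such a point is \emph{transverse} if $(h,p)$ crosses the interior of an $m$-simplex of $\Gamma$ transversally there.

\begin{theorem}
Let $f$ be PL, let $\Delta\in G_f$ have infinite order, and let $\beta'<\beta(G_f,\Delta)$. There is $c>0$ such that every branched response with $b\le\beta'd$ and only transverse equilibria has at least $cd$ of them.
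\end{theorem}

\begin{proof}
By (S2), choose a homogeneous $\phi$ of defect at most $1$ with $\phi(\Delta)>\beta'-1$. Let $C$ bound $|\phi|$ on the finitely many conjugacy classes of meridians of $m$-simplices of $\Gamma$. If there are $E$ equilibria, remove small disks around them to get a surface $S'$ mapping to $U_f$. No component of $S'$ is a disk, since $\Delta$ has infinite order.

Consider a component of genus $\gamma$ with boundary elements $c_1,\dots,c_l$. Their product is a product of $\gamma$ commutators, so $|\sum\phi(c_j)|\le 2\gamma+l-2$. (For $\gamma=0$ use $c_l^{-1}=c_1\cdots c_{l-1}$.) Summing over components gives
\[
d\,\phi(\Delta)-CE\le-\chi(S')=b-d+E .
\]
Thus $c=(\phi(\Delta)-\beta'+1)/(1+C)$ works.
\end{proof}

We turn to sharpness. Let $B=[-M,M]^2\subset\C$.

\begin{lemma}\label{surface}
Let $c>\beta(G,w)$. There are a connected surface $S$ with connected boundary, a branched covering $p:S\to B$ with $b/d<c$ whose critical values are real and interior to $B$, and a homomorphism $\pi_1S\to G$ taking $\partial S$ to $w^d$. If $w=1$ we may take $d=1$.
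\end{lemma}

\begin{proof}
If $w$ has finite order $q$, take the $q$-fold cyclic cover branched at $0$. Otherwise choose $d\ge2$ and $\gamma$ such that $w^d$ is a product of $\gamma$ commutators and $(d-1+2\gamma)/d<c$. Take the cover with $2\gamma+1$ real critical values whose monodromies are a $d$-cycle followed by $2\gamma$ copies of the transposition $(1\,2)$. Their product is a $d$-cycle, so $S$ and $\partial S$ are connected. Since $b=d-1+2\gamma$, the genus of $S$ is $\gamma$, and the expression for $w^d$ defines the homomorphism.
\end{proof}

\begin{prop}\label{translate}
Let $f:X\to Sub_k(B)$ be continuous. Define $f^\natural:X\times2B\to Sub_k(3B)$ by $f^\natural(x,z)=f(x)+z$. Then $\beta(f^\natural)=\beta(G_f,\Delta)$.
\end{prop}

\begin{proof}
A shear identifies $(G_{f^\natural},\Delta)$ with $(G_f,\Delta)$, so Theorem \ref{exist} gives one inequality. For the other, take $p:S\to B$ from Lemma \ref{surface}. The map $(x_0,p)$ on $\partial S$ extends to a map $(\xi,v):S\to U_f$. Put $h=(\xi,p-v)$. An equilibrium $p\in f(\xi)+p-v$ would mean $v\in f(\xi)$, which never happens. Finally attach to $S$ an unbranched collar covering $3B\setminus B$, and put $h=(x_0,0)$ there.
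\end{proof}

\section{Examples with Three Values}

Fix a finitely presented group $G$ and an element $w\in G$. We first realize $(G,w)$ over a $2$-disk. We then add a single real parameter to make the bound of Theorem \ref{exist} exact.

\subsection{Realizing a Group}

\subsubsection{Step 1: Paths in $Sub_3(\C)$}
Take the base point $y_0$ far out on the negative real axis. For a finite set $T\subset\R$, the \emph{standard generators} of $\pi_1(\C\setminus T)$ approach through the lower half-plane and encircle one point counterclockwise. We list them, and the points, in the order along $\R$ for which their product is $\Delta$. Thus $T_2=\{-1,1\}$ has generators $(a,a^{-1}\Delta)$, and $T_3=\{-1,0,1\}$ has generators $(\mu_1,\mu_2,\mu_3)$. The two groups are free on $a,\Delta$ and on $\mu_1,\mu_2,\Delta$ respectively.

Consider a PL path from $T_3$ to $T_2$ whose three points stay distinct until the last instant. The complement of its graph in $[0,1]\times\C$ is a manifold with boundary. Removing the boundary component over $1$ does not change its homotopy type, and leaves a trivial bundle. So its fundamental group is that of $\C\setminus T_3$, and the terminal fiber maps to it preserving $\Delta$. We use three such paths.
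\begin{enumerate}
\item[(i)] The middle point slides into the third. Then $a\mapsto\mu_1$.
\item[(ii)] The first two points are exchanged by the half twist after which the standard generators read $(\mu_2,\mu_2^{-1}\mu_1\mu_2,\mu_3)$, and then (i) is performed. Then $a\mapsto\mu_2$.
\item[(iii)] The middle point slides into the first. Then $a\mapsto\mu_1\mu_2$.
\end{enumerate}
We also use two paths from $T_2$ to itself: the constant path, and the half twist after which the first standard generator reads $a^{-1}\Delta$.

\subsubsection{Step 2: A Planar Presentation}
A \emph{circuit} is a finite connected graph $Z$ without loop edges, whose vertices are \emph{variables} and \emph{gates}. It presents a group $G(Z)$, generated by the variables and a symbol $\Delta$, as follows. A gate has three edges, labelled (i), (ii), (iii), ending at variables $u,v,c$, and it imposes $uv=c$. An edge between variables $u,v$ is either \emph{plain} and imposes $u=v$, or \emph{twisted} (and directed) and imposes $uv=\Delta$.

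Start from a finite presentation of $G$. Add a generator $\iota$ with $\iota\iota=\iota$. Add generators for the inverses of the old generators, and for all prefixes of the relators and of a word representing $w$. All relations can then be written in the form $uv=c$, and $w$ is a generator. Add the relations $u\iota=u$ to make the graph connected, and add one twisted edge $w\iota=\Delta$. This gives a circuit with $(G(Z),\Delta)\cong(G,w)$.

Draw $Z$ in the plane with finitely many double crossings. By inserting new variables, arrange that each crossing involves two plain edges $uu'$ and $vv'$, with four distinct ends and no other crossings. Delete these edges, put a new variable $c$ at the crossing, and add three gates
\[
uv=c,\qquad u'v=c,\qquad uv'=c .
\]
Each gate is drawn in the quadrant between its two inputs, so no crossing is created. The relations say exactly that $c=uv$, $u'=u$ and $v'=v$. Hence we may assume that $Z$ is embedded in the interior of a square $D$.

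\subsubsection{Step 3: The Multifunction}
Let $f=T_2$ at the variables and $f=T_3$ at the gates. Along an edge $e$, let $f$ be the corresponding path $f_e$ of Step 1.

Thicken $Z$ to a ribbon neighborhood, made of a disk $D_v$ for each vertex and a band for each edge. Let $f$ be constant on each $D_v$ and constant across each band. The rest of $D$ consists of an outer annulus and disks $E_j$. Extend $f$ constantly along the fibers of the annulus. Identify $E_j$ piecewise linearly with a convex polygon with center $0$, and put $f(tx)=tf(x)$ for $x\in\partial E_j$ and $0\le t\le1$. The result is a continuous PL map $f:D\to Sub_3(\C)$.

\begin{theorem}\label{universal}
For every finitely presented $G$ and every $w\in G$, the PL map $f:\DD^2\to Sub_3(\DD^2)$ just constructed satisfies $(G_f,\Delta)\cong(G,w)$.
\end{theorem}

\begin{proof}
Let $G_v=\pi_1(\C\setminus f(v))$, and let $G_e$ be the fundamental group of the complement of the graph of $f_e$. The part $U_Z$ of the complement lying over $Z$ is a graph of spaces, with section $Z\times\{y_0\}$. By van Kampen's theorem, killing $\pi_1Z$ in $\pi_1U_Z$ gives the colimit of the diagram of maps $G_v\to G_e$. By Step 1 this colimit is $G(Z)$.

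Remove from the full complement the fibers over the centers of the $E_j$. By rescaling, what remains deformation retracts to $U_Z$. Each removed fiber $\C\setminus\{0\}$ is a connected, properly embedded submanifold of codimension two. Restoring it kills exactly its meridian, which is freely homotopic to $\partial E_j\times\{y_0\}$. These loops normally generate $\pi_1Z$. So $G_f=G(Z)$.
\end{proof}

\subsection{Attaining the Bound}

\subsubsection{Step 4: Tilting the Graph}
Choose $r$ so that all values of $f$ lie in the open square $(-r,r)^2$. Put $M=2r$ and $B=[-M,M]^2$. Give each band coordinates $(\tau,\sigma)\in[0,1]\times[-r,r]$, so that $f(\tau,\sigma)=f_e(\tau)$.

Define a PL function $\eta:D\to[-r,r]$ as follows. On the bands let $\eta=-\sigma$. Extend it arbitrarily over each $\partial D_v$, and then conically over $D_v$, with value $0$ at the center. Extend it arbitrarily over the rest of $D$. Put
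\[
f_1=f+i\eta,\qquad F(x,z)=f_1(x)+z\quad\text{for }(x,z)\in D\times[-2M,2M].
\]
The values of $f_1$ lie in the interior of $B$, and those of $F$ in the interior of $Y=3B$. By shearing, $(G_F,\Delta)\cong(G,w)$.

The opponent can now translate only horizontally, so his surface must be built one height at a time. For $t\in\R$ let
\[
V_t=\{(x,s)\in D\times[-M,M]:\ s+it\notin f_1(x)\}.
\]
A compact subset of $V_t$ lies in $V_{t'}$ for all $t'$ near $t$. Every $V_t$ contains the two contractible \emph{walls} $D\times\{\pm M\}$, and we base fundamental groups at the left wall.

A \emph{traverse} is a path from the left wall to the right wall. Two traverses $\ell,\ell'$ in $V_t$ define an element $\ell\ell'^{-1}\in\pi_1V_t$. It is trivial exactly when they are homotopic through traverses.

Let $x_\pm$ be the corners $(0,\pm r)$ of one of the bands, and let $\ell_\pm=\{x_\pm\}\times[-M,M]$. The set $f_1(x_+)$ lies below the real axis, so $\ell_+\subset V_t$ for all $t\ge0$. Likewise $\ell_-\subset V_t$ for all $t\le0$.

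Let $N_+\subset\pi_1V_0$ consist of the classes of loops that are null-homotopic in $V_t$ for all sufficiently small $t>0$. Define $N_-$ in the same way with $t<0$. Both are normal subgroups. Put $Q=\pi_1V_0/N_-N_+$.

\begin{lemma}\label{level}
There is a homomorphism $G\to Q$ taking $w$ to $\ell_-\ell_+^{-1}$.
\end{lemma}

\begin{proof}
Compute $G_v$ and $G_e$ in the rectangle $[-M,M]\times[-r,r]\subset\C$, with base point $-M$. On the band of $e$, the condition $s\notin f_1(\tau,\sigma)$ reads $s+i\sigma\notin f_e(\tau)$. So
\[
(\tau,s+i\sigma)\longmapsto((\tau,\sigma),s)
\]
embeds the complement of the graph of $f_e$ in $V_0$, and induces a homomorphism $G_e\to Q$. We claim that the composite $G_v\to G_e\to Q$ is the same for all edges $e$ at $v$.

The set $f(v)$ is real. Hence $G_v$ is generated by the boundaries of the rectangles $[-M,s]\times[-r,r]$ with $s\notin f(v)$. For the same reason, the part of $D_v\times[-M,M]$ missing from $V_t$ is $\{\eta=t\}\times f(v)$.

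Fix $s\notin f(v)$. For a path $\delta$ in $D_v$, let $\omega(\delta)$ be the boundary loop of $\delta\times[-M,s]$. It lies in $V_t$ whenever the two ends of $\delta$ avoid $\{\eta=t\}$. Through $G_e$, our generator maps to $\omega(\delta_e)$, where $\delta_e$ is the arc along which the band meets $D_v$. This arc runs from a point with $\eta=r$ to a point with $\eta=-r$.

Let $e'$ be another edge at $v$, and let $\delta$ be a path in $D_v$ from the start of $\delta_e$ to the end of $\delta_{e'}$. For $0<t<r$, the set $\{\eta<t\}\cap D_v$ is star-shaped, because $\eta$ is conical. We can therefore deform $\delta_e$ to $\delta$ in the disk $D_v$, fixing its start and keeping its end in this set. Thus $\omega(\delta_e)\simeq\omega(\delta)$ in $V_t$, and these loops agree modulo $N_+$.

For $-r<t<0$, the set $\{\eta>t\}\cap D_v$ is star-shaped. Moving the starting point within it shows that $\omega(\delta)$ and $\omega(\delta_{e'})$ agree modulo $N_-$. This proves the claim.

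We obtain a homomorphism from the colimit $G(Z)=G$ to $Q$. It takes $\Delta$, the boundary of the whole rectangle, to $\ell_-\ell_+^{-1}$.
\end{proof}

\subsubsection{Step 5: Constructing the Opponent}

\begin{theorem}\label{sharp}
For every finitely presented $G$ and every $w\in G$, the PL map $F:\DD^3\to Sub_3(\DD^2)$ satisfies $(G_F,\Delta)\cong(G,w)$ and
\[
\beta(F)=\beta(G,w).
\]
It has an equilibrium with every continuous single-valued response if and only if $w\ne1$.
\end{theorem}

\begin{proof}
By Theorem \ref{exist}, it suffices to turn each covering $p:S\to B$ of Lemma \ref{surface} into a branched response with the same $b,d$ and no equilibrium.

Attach $2$-cells to $V_0$ along loops representing the elements of $N_+$ (\emph{positive} cells) and of $N_-$ (\emph{negative} cells). The resulting space $\widehat V$ has fundamental group $Q$. Let $\Lambda:\partial B\to V_0$ send the bottom side to $\ell_-$, the top side to $\ell_+$, and the vertical sides into the corresponding walls. By Lemmas \ref{surface} and \ref{level}, the map $\Lambda\circ p$ on $\partial S$ extends to $\psi_0:S\to\widehat V$.

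By transversality, we may assume that $\psi_0$ takes values in $V_0$ except on finitely many disjoint disks in the interior of $S$, each mapped onto one of the attached cells by its characteristic map. Since $S$ is connected, we can precompose with a homeomorphism fixing $\partial S$ so that the positive disks lie in $\{\Im p>0\}$ and the negative disks in $\{\Im p<0\}$.

The critical values of $p$ are real. So the preimage of the closed upper half $B_+$ of $B$ is a union of $d$ sheets $S_j$, each mapped homeomorphically onto $B_+$, which meet only over the real axis. Restricting $\psi_0$ to the side of $S_j$ over $[-M,M]$ gives a traverse $\ell_j$ in $V_0$. The sheet $S_j$ contains only positive disks, so $\ell_j\ell_+^{-1}\in N_+$.

Hence there is a small $\epsilon>0$ such that $\ell_j\subset V_t$ for $0\le t\le\epsilon$, and $\ell_j$ is homotopic to $\ell_+$ through traverses in $V_\epsilon$. By compactness, this homotopy lies in $V_t$ for all $t\in[\epsilon,\epsilon']$, for some $\epsilon'\in(\epsilon,M)$. Define $\psi$ on $S_j\cong B_+$ one horizontal segment at a time. At height $t\le\epsilon$ use $\ell_j$. Between $\epsilon$ and $\epsilon'$ run through the homotopy. Above $\epsilon'$ use $\ell_+$. Treat the lower sheets in the same way, using $N_-$ and $\ell_-$.

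All these maps agree with $\psi_0$ over the real axis. They therefore form a continuous map $\psi=(\xi,s):S\to D\times[-M,M]$ such that
\[
\psi(\zeta)\in V_{\Im p(\zeta)}\ \text{ for all }\zeta,\qquad s=\Re p\ \text{ wherever }|\Re p|=M .
\]
Put $h=(\xi,\Re p-s)$. An equilibrium $p\in F(h)$ would give $s+i\Im p\in f_1(\xi)$, contrary to the first property.

It remains to extend the response over $Y$. Attach to $S$ an unbranched collar covering $Y\setminus B$, and extend $h$ using the lift of the nearest-point retraction $Y\to B$. Let $y\in Y\setminus B$. If $|\Im y|\ge M$, then $y$ is not a value of $F$ at all. Otherwise $y$ retracts to a vertical side. There $h=(\xi,0)$, so $F(h)\subset B$. Thus no equilibrium is created.
\end{proof}

\begin{cor}\label{examples}
\leavevmode
\begin{enumerate}
\item For every integer $N\ge1$ there is a PL map $f:\DD^2\to Sub_3(\DD^2)$ that has no $A$-selection for any abelian group $A$, but has an equilibrium with every convex opponent and with every branched response satisfying $b<(N+1)d$.
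\item There is a PL map $F:\DD^3\to Sub_3(\DD^2)$ with $\beta(F)=\log_23$.
\end{enumerate}
\end{cor}

\begin{proof}
For (1), take $w=[a_1,a_2]^N$ in the free group on $a_1,a_2$, for which $\scl(w)=N/2$ \cite{Cal}. Apply Theorem \ref{universal}, Lemma \ref{dual} and Theorem \ref{exist}.

For (2), Zhuang \cite[Section 3]{Zh} shows that the lift to the line of the Stein--Thompson group $T_{2,3}$, which is finitely presented, contains an element with $\scl=\frac12(\log_23-1)$. Apply Theorem \ref{sharp}.
\end{proof}

\begin{rmk}
Three values are the fewest possible in Corollary \ref{examples}, because $Sub_2=Sym_2$ and maps to symmetric products have homological selections \cite{BBM}. We have not determined whether $\DD^3$ can be replaced by $\DD^2$ in Theorem \ref{sharp}, and we do not claim that $\beta(f)=\beta(G_f,\Delta)$ for every $f$.
\end{rmk}

\section{Higher Dimensions}\label{sechigh}

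We now show that for generic PL responses the opening question has a positive answer when $m,n\ge3$. Write $f^{-1}(y)=\{x:y\in f(x)\}$.

\begin{theorem}\label{high}
Let $f:X\to Sub_k(Y)$ be PL, with $\dim f^{-1}(y)\le m-3$ for every $y$. Then $f$ has an equilibrium with every continuous single-valued response if and only if it has an $A$-selection for some abelian group $A$.
\end{theorem}

\begin{proof}
A response without equilibrium is the same as a section of $U_f\to Y$. By Lemma \ref{dual}, we must show that a section exists if and only if $[\Delta]=0$. A section gives a null-homology of $\Delta$. So assume $[\Delta]=0$.

Triangulate $X\times Y$ and $Y$ so that $\Gamma$ is a subcomplex and the projection is simplicial. For an $i$-simplex $\sigma$ of $Y$, let $U_\sigma=U_f\cap(X\times\sigma)$. We need three facts.

\smallskip
(a) \emph{$U_\sigma$ is non-empty and $\max(1,i-2)$-connected.} Over the interior of $\sigma$, the pair $(X\times Y,\Gamma)$ is a product. For $y$ in this interior, $\dim f^{-1}(y)\le m-i$, because $\dim\Gamma=m$. Together with the hypothesis and general position, this shows that $X\setminus f^{-1}(y)$ has the stated connectivity. Let $\kappa_t$ contract $\sigma$ towards its barycenter by the factor $1-t$. A compact subset of $U_\sigma$ stays in $U_\sigma$ under $\mathrm{id}\times\kappa_t$ for small $t$. So $U_\sigma$ is weakly equivalent to this fiber.

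\smallskip
(b) \emph{A map $s=(s_1,s_2):\sigma\to U_\sigma$ that is a section over $\partial\sigma$ is homotopic rel $\partial\sigma$ to a section.} For small $t_0$, deform $s$ to the map given by $\kappa_ty\mapsto(s_1(y),\kappa_ty)$ for $y\in\partial\sigma$ and $t\le t_0$, and by $\kappa_{t_0}y\mapsto(s_1(y),\kappa_{t_0}s_2(y))$ for $y\in\sigma$. This is a section on the collar. It maps the inner simplex into the trivial bundle over that simplex. There a linear homotopy of the base coordinate makes it a section.

\smallskip
(c) \emph{There are singular chains $c_\sigma\in C_i(U_\sigma)$ with $\partial c_\sigma=c_{\partial\sigma}$, such that $c_v$ has augmentation $1$ for each vertex $v$.} Here $\sigma\mapsto c_\sigma$ is extended linearly. Since $[\Delta]=0$, there is a PL $n$-chain $c$ in $(X\times\R^n)\setminus\Gamma$ bounded by $\{x_0\}\times\partial Y'$, where $Y'$ is a large cube around $Y$. After a small generic translation in $\R^n$, its projection is transverse to all simplices of $Y$. Let $c_\sigma$ be the oriented slice $c\cap(X\times\sigma)$. The augmentation of $c_v$ is the degree of $c$ over $v$, which is $1$.

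\smallskip
Order the vertices of $Y$. We build a section $s$ skeleton by skeleton, altering the chains so that $c_\sigma=s|_\sigma$ wherever $s$ has been defined.

For a vertex $v$, choose any $s(v)\in U_v$. By connectedness, $s(v)-c_v=\partial e_v$ for a chain $e_v$ in $U_v$.

For an $i$-simplex $\sigma$ with $i\ge1$, the sphere $s|_{\partial\sigma}$ bounds $c_\sigma$. By (a) and the Hurewicz theorem it extends to a map $s:\sigma\to U_\sigma$, and $\pi_i(U_\sigma)\to H_i(U_\sigma)$ is onto. We may therefore choose the extension so that $s|_\sigma-c_\sigma=\partial e_\sigma$ with $e_\sigma\in C_{i+1}(U_\sigma)$. By (b) we may take it to be a section.

After treating all $i$-simplices, replace each $c_\sigma$ by $s|_\sigma$, and replace $c_\rho$ by $c_\rho+e_{\partial\rho}$ for each $(i+1)$-simplex $\rho$. This preserves (c), so the induction continues up to dimension $n$.
\end{proof}

\begin{rmk}
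By continuity of $f$, the graph $\Gamma$ is a union of $m$-simplices. After adding to $f$ a small generic single-valued PL map, each of them projects to $Y$ with rank $\min(m,n)$, and the pair $(U_f,\Delta)$ is unchanged up to homotopy. So the hypothesis of Theorem \ref{high} is generic when $m,n\ge3$. The same perturbation, applied to Corollary \ref{examples}(1), shows that $m-3$ cannot be replaced by $m-2$.
\end{rmk}

\begin{rmk}
The equilibria of Corollary \ref{examples}(1) depend on there being only two players. In that example the class $u$ in the proof of Lemma \ref{dual} vanishes. By Hopf's extension theorem, the projection $\partial\Gamma\to\partial X$ extends over $\Gamma$. Compose it with a fixed-point-free map of $\partial X$, and extend the result to $\Phi:X\times Y\to X$. Then $\Phi(x,y)\ne x$ on $\Gamma$. If a third player responds with $x'=x$ and the opponent with $x=\Phi(x',y)$, there is no equilibrium.
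\end{rmk}

\end{document}
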